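\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\heta}{\widehat{\bm{\eta}}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\title{A Second-Moment Proof of Asymptotic Normality after Blinded Sample Size Re-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After blinded sample size re-estimation, the final test reuses the pilot data that determined the size of the trial. Xu, Li and Friede recently showed that the Wald statistic is nevertheless asymptotically standard normal, for general asymptotically linear estimators of the treatment effect and $Z$-estimators of the nuisance parameters. Their proof rests on Anscombe's central limit theorem for randomly indexed sums. We prove their theorem in full using only the ordinary central limit theorem. The observation behind the proof is that the pilot data cancel when the randomly indexed sum is compared with the sum from a fixed design. The remaining summands are independent of the final sample size, so one variance calculation controls the difference. No random-index limit theorem, maximal inequality, martingale theory or multivariate limit theorem is needed.
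\end{abstract}

\noindent\textbf{Keywords:} Adaptive design, Central limit theorem, Internal pilot study, Random sums, Type~I error rate.

\section{Introduction}

The sample size of a clinical trial depends on nuisance parameters that are often poorly known at the planning stage. Blinded sample size re-estimation updates these parameters during the trial, using pooled data without treatment labels (see \citealp{FriedeKieser:2006} for a review). The final analysis usually treats the resulting sample size as if it had been fixed in advance, and this practice needs a justification.

Two-stage sampling with an estimated variance originates with \citet{Stein:1945}. \citet{WittesBrittain:1990} adapted it to clinical trials as the internal pilot design, and blinded versions were developed by \citet{GouldShih:1992} and \citet{KieserFriede:2003}, among others.

Several arguments for type~I error control are available. \citet{PoschProschan:2012} and \citet{Proschanetal:2014} used permutation tests, and \citet{Schepersetal:2026} justified McNemar's test by a randomization argument. Exact control cannot be expected in general, since \citet{GlimmLaeuter:2013} found small-sample violations for unadjusted tests. For externally controlled trials, \citet{HanadaKojima:2026} bounded the error rate under a conditional calibration assumption. For experiments with adaptive allocation, \citet{ChenAndrews:2023} and \citet{NiuRen:2025} used limit theorems conditional on earlier stages.

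The work closest to ours is \citet{XuLiFriede:2026}, whose Theorem~1 gives asymptotic normality of the final statistic in a framework covering continuous, binary and count outcomes. Theirs is the only proof of this theorem that we know. It applies the theorem of \citet{Anscombe:1952} to linear combinations of the two arms, obtains a bivariate limit by the Cram\'er--Wold device, and then passes to the treatment contrast. The argument can be shortened to one application of Anscombe's theorem, but that application still contains the main difficulty, namely the dependence between the sample size and the data. The standard proof of Anscombe's theorem (\citealp{Renyi:1957}; \citealp[Chapter~1]{Gut:2009}) confines the random index to a window, bounds the largest fluctuation of the partial sums in that window by Kolmogorov's maximal inequality, and then shrinks the window.

We show that a variance calculation can replace this machinery. If the sample size $N$ were independent of the summands, one could analyze a sum $S_N$ by averaging over the values of $N$, as in \citet{Robbins:1948}. Here $N$ depends on the pilot data, which may form a fixed fraction of the sum. However, for a deterministic index $k$ beyond the pilot, the difference $S_N-S_k$ contains no pilot summand. Averaging over $N$ is therefore legitimate for this difference, and it shows at once that the difference is of order $\sqrt{|N-k|}$.

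The ingredients are classical, and our contribution is the shorter proof obtained by combining them. Comparison with a deterministic index is the idea of Anscombe and R\'enyi, and the use of the independence of the second stage goes back to Stein. The variance calculation is an elementary relative of Wald's second identity (see \citealp{ChowRobbinsTeicher:1965}), which we do not need. The grouping of patients into allocation blocks is taken from \citet{XuLiFriede:2026}. Like them, we begin with the usual consistency argument for $Z$-estimators \citep[Section~5.2]{VanderVaart:2000}, which we write out in full.

Section~\ref{sec-2} describes the procedure and states the results, and Section~\ref{sec-3} discusses their scope. The regularity conditions and complete proofs are in Section~\ref{ap-a} of the Supplementary Materials.

\section{Blinded sample size re-estimation}\label{sec-2}

We first recall the setting of \citet{XuLiFriede:2026}, and then state two lemmas and the theorem.

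\subsection{General framework}

Let $X_1,X_2,\ldots$ (treatment) and $Y_1,Y_2,\ldots$ (control) be independent i.i.d.\ sequences with distributions $F(\theta_1,\omega)$ and $F(\theta_2,\omega)$, where $\theta_1,\theta_2\in\mathbb{R}$ and $\omega\in\mathbb{R}^q$. Patients are allocated in the ratio $r:1$ for a fixed $r\in\mathbb{N}^+$, and the null hypothesis is $H_0:\theta_1=\theta_2$. The estimators computed from the first $m$ treated patients and the first $n$ controls are asymptotically linear:
\begin{equation}\label{eq-linear}
\begin{aligned}
\sqrt{m}\,(\widehat\theta_{1,m}-\theta_1)&=\frac{1}{\sqrt m}\sum_{i=1}^m\varphi_1(X_i)+R_{1,m},\\
\sqrt{n}\,(\widehat\theta_{2,n}-\theta_2)&=\frac{1}{\sqrt n}\sum_{j=1}^n\varphi_2(Y_j)+R_{2,n}.
\end{aligned}
\end{equation}
Here $\varphi_1(X_1)$ and $\varphi_2(Y_1)$ have mean zero and variances $\tau_1^2,\tau_2^2\in(0,\infty)$, and the remainders tend to zero in probability. The influence functions may depend on the true parameters and may differ between the arms.

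The internal pilot consists of $X_1,\ldots,X_{m_1}$ and $Y_1,\ldots,Y_{n_1}$, with $m_1=rn_1$. Write $Z_1,\ldots,Z_{n_p}$ for these $n_p=m_1+n_1$ observations with their labels removed. Given an estimating function $\Psi$ with values in $\mathbb{R}^{q+1}$, the nuisance parameter $\bm\eta\in\Theta\subseteq\mathbb{R}^{q+1}$ is estimated by a measurable root $\heta\in\Theta$ of
\begin{align*}
\widehat\Psi(\bm\eta)=\frac{1}{n_p}\sum_{i=1}^{n_p}\Psi(\bm\eta;Z_i).
\end{align*}
Its target $\bm\eta_0$ is the root of
\begin{align*}
\Psi_0(\bm\eta)=\frac{r}{r+1}\,\E\Psi(\bm\eta;X_1)+\frac{1}{r+1}\,\E\Psi(\bm\eta;Y_1).
\end{align*}

For one-sided level $\alpha$, power $1-\beta$ and planning effect $\delta_1$, the planning formula for the control group is
\begin{align*}
n(\bm\eta)=\frac{(z_{1-\alpha}+z_{1-\beta})^2}{\delta_1^2}
\left(\frac{\tau_1^2(\bm\eta)}{r}+\tau_2^2(\bm\eta)\right),
\end{align*}
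where $z_u$ is the standard normal $u$-quantile and $\tau_1^2(\bm\eta),\tau_2^2(\bm\eta)$ are the planning variances. The final sample sizes are
\begin{align}\label{eq-N}
N=\max\{\lfloor n(\heta)\rfloor+1,\;n_1\},\qquad M=rN.
\end{align}
After unblinding, variance estimators $\widehat\tau_{1,0}^2$ and $\widehat\tau_{2,0}^2$ are computed from all the data, and the test is based on
\begin{align}\label{eq-T}
T_{M,N}=\frac{\sqrt{M+N}\,(\widehat\theta_{1,M}-\widehat\theta_{2,N})}
{\sqrt{(M+N)(\widehat\tau_{1,0}^2/M+\widehat\tau_{2,0}^2/N)}}.
\end{align}

\subsection{Theoretical results}

Write $\nu=n(\bm\eta_0)$ for the target sample size. Limits are taken along a sequence of designs with $\nu\to\infty$. The planning function $n(\cdot)$ and the pilot size $n_1$ vary along the sequence, while the outcome distributions, $\Theta$ and $\Psi_0$ stay fixed. The assumptions are listed in Section~\ref{ap-a}, with the labels of \citet{XuLiFriede:2026}.

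\begin{lemma}(Consistency of the final sample size)\label{lemma-1}
If N1, N2 and R1--R4 hold, then $N/\nu\xrightarrow{p}1$.
\end{lemma}

This is the first assertion of their Lemma~1, and we prove it directly from the assumptions. The next lemma is the step that replaces Anscombe's theorem. It holds for every sample size.

\begin{lemma}(Exact second-moment identity)\label{lemma-2}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with mean zero and variance $\sigma^2<\infty$, and put $S_n=\xi_1+\cdots+\xi_n$. Let $k\ge n_1$ be a deterministic integer, and let $N\ge n_1$ be an integer-valued random variable independent of $(\xi_j)_{j>n_1}$. Then there is a random variable $U$ such that
\begin{align*}
S_N=S_k+\sqrt{|N-k|}\;U,\qquad \E(U^2)=\sigma^2\,\Prob(N\ne k)\le\sigma^2 .
\end{align*}
\end{lemma}

In Lemma~\ref{lemma-2}, $N$ may depend on $\xi_1,\ldots,\xi_{n_1}$ in any way, and it need not have a finite mean. The two lemmas reduce the following theorem to the central limit theorem for a fixed design.

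\begin{theorem}(Asymptotic normality; \citealp{XuLiFriede:2026})\label{theorem-1}
Suppose that N1, N2, N4, N5 and R1--R4 hold, and let $N$ and $M$ be given by \eqref{eq-N}. Then, under $H_0$,
\begin{align*}
\sqrt{M+N}\,(\widehat\theta_{1,M}-\widehat\theta_{2,N})\xrightarrow{d}\mathcal N(0,\sigma^2),
\qquad
\sigma^2=\Bigl(1+\frac1r\Bigr)\tau_1^2+(1+r)\tau_2^2 .
\end{align*}
If also $\widehat\tau_{1,0}^2\xrightarrow{p}\tau_1^2$ and $\widehat\tau_{2,0}^2\xrightarrow{p}\tau_2^2$, then $T_{M,N}\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

In particular, the null rejection probabilities $\Prob(T_{M,N}>z_{1-\alpha})$ and $\Prob(T_{M,N}<z_\alpha)$ of the two one-sided tests converge to $\alpha$.

\begin{rem}(Relation to the original statement)

Theorem~1 of \citet{XuLiFriede:2026} has the same conclusions and two further hypotheses. One is the growth restriction $\nu=O(n_1^l)$ for some $l\ge1$, which is part of their N1. The other is their N3, that $\E|n(\heta)/\nu|^p$ is bounded for some $p>1$, which serves their separate result on $\E(N)$. We use neither, so the original theorem follows in full.
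\end{rem}

\begin{rem}(The role of the two-stage structure)

Anscombe's theorem allows any index with $N/k\xrightarrow{p}1$, including one that inspects later observations and selects a large fluctuation. For such indices Lemma~\ref{lemma-2} fails. For example, let $\sigma>0$ and let $N$ maximize $|S_n-S_k|/\sqrt{n-k}$ over $k<n\le k+\sqrt k$. Then $|U|$ is distributed as $\max_{1\le j\le\sqrt k}|S_j|/\sqrt j$, which tends to infinity by the law of the iterated logarithm. An internal pilot design fixes $N$ before any second-stage outcome is seen. This is why no maximum over partial sums has to be controlled.
\end{rem}

\section{Conclusions}\label{sec-3}

We have given an elementary proof that the Wald test asymptotically keeps its level after blinded sample size re-estimation, in the full generality of \citet{XuLiFriede:2026}. The proof also explains the result. Compared with a fixed design of about the target size $k$, re-estimation adds or removes $|N-k|$ blocks of patients, and the outcomes of those patients had no influence on $N$. Their contribution is therefore of order $\sqrt{|N-k|}$, which is negligible beside $\sqrt k$.

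The variance calculation uses neither blinding nor the form of the estimating equation. It applies equally to any rule $N\ge n_1$ computed from the pilot data, and the theorem then follows whenever $N/\nu\xrightarrow{p}1$ and N5 holds. It does use the fact that there is a single review. Under continuous monitoring \citep{FriedeMiller:2012} the final sample size also depends on later observations, and Anscombe's theorem remains the natural tool.

\appendix
\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

Besides elementary analysis and dominated convergence, the proofs use Chebyshev's inequality, Slutsky's theorem and the classical central limit theorem. The last states that $S_k/\sqrt k\xrightarrow{d}\mathcal N(0,\sigma^2)$ along deterministic $k\to\infty$, for i.i.d.\ summands with mean zero and finite variance $\sigma^2$.

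\section{Proofs}\label{ap-a}

The conditions on the design and the final estimators are as follows.
\begin{itemize}
\item[N1] $\nu\to\infty$, $n_1\to\infty$ and $\limsup n_1/\nu<1$.
\item[N2] The function $n(\cdot)$ is continuously differentiable on a fixed neighborhood $\mathcal U$ of $\bm\eta_0$, and for some constant $C_1$ we have $\sup_{\bm\eta\in\mathcal U}\|\nabla n(\bm\eta)\|\le C_1\nu$ for all large $\nu$.
\item[N4] $N$ is a measurable function of $X_1,\ldots,X_{m_1},Y_1,\ldots,Y_{n_1}$.
\item[N5] For some fixed $\delta\in(0,1)$, the remainders in \eqref{eq-linear} satisfy
\begin{align*}
\sup_{m:\,|m/(r\nu)-1|\le\delta}|R_{1,m}|\xrightarrow{p}0,
\qquad
\sup_{n:\,|n/\nu-1|\le\delta}|R_{2,n}|\xrightarrow{p}0 .
\end{align*}
\end{itemize}
The conditions on the estimating function are as follows.
\begin{itemize}
\item[R1] $\Theta$ is compact and $\bm\eta_0\in\Theta$.
\item[R2] $\bm\eta_0$ is the only zero of $\Psi_0$ in $\Theta$.
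\item[R3] The map $\bm\eta\mapsto\Psi(\bm\eta;z)$ is continuous for every $z$, and the envelope $\sup_{\bm\eta\in\Theta}\|\Psi(\bm\eta;\cdot)\|$ is integrable under both outcome distributions.
\item[R4] The averages $m_1^{-1}\sum_{i\le m_1}\Psi(\bm\eta;X_i)$ and $n_1^{-1}\sum_{j\le n_1}\Psi(\bm\eta;Y_j)$ differ from their expectations by amounts whose suprema over $\bm\eta\in\Theta$, in norm, tend to zero in probability.
\end{itemize}
Throughout, $\nu$ is large enough that $n_1\le\nu$ and the bound in N2 holds.

\subsection{Proof of Lemma \ref{lemma-1}}

The function $\widehat\Psi$ combines the two averages in R4 with weights $r/(r+1)$ and $1/(r+1)$. Since $\widehat\Psi(\heta)=0$,
\begin{align*}
\|\Psi_0(\heta)\|\le\sup_{\bm\eta\in\Theta}\|\widehat\Psi(\bm\eta)-\Psi_0(\bm\eta)\|\xrightarrow{p}0 .
\end{align*}
Let $B\subseteq\mathcal U$ be an open ball with center $\bm\eta_0$ and radius $\varepsilon$. By R3 and dominated convergence, $\Psi_0$ is continuous. By R1 and R2, $\|\Psi_0\|$ is therefore bounded away from zero on the compact set $\Theta\setminus B$, and so $\Prob(\heta\in B)\to1$.

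In \eqref{eq-N}, rounding changes $n(\heta)$ by at most one, and raising the result to $n_1\le\nu$ can only move it closer to $\nu$. On the event $\{\heta\in B\}$, the mean value theorem and N2 thus give
\begin{align*}
|N-\nu|\le|n(\heta)-n(\bm\eta_0)|+1\le C_1\varepsilon\nu+1 .
\end{align*}
Since $\varepsilon$ can be arbitrarily small and $\nu\to\infty$, we obtain $N/\nu\xrightarrow{p}1$. \qedbox

\subsection{Proof of Lemma \ref{lemma-2}}

Put $U=(S_N-S_k)/\sqrt{|N-k|}$ if $N\ne k$, and $U=0$ otherwise. For each $n\ge n_1$, the difference $S_n-S_k$ is, up to sign, a sum of $|n-k|$ of the variables $\xi_j$ with $j>n_1$. It is therefore independent of $N$ and has second moment $\sigma^2|n-k|$. Summing over the values of $N$ gives
\begin{align*}
\E(U^2)=\sum_{n\ge n_1,\;n\ne k}\Prob(N=n)\,\frac{\E\{(S_n-S_k)^2\}}{|n-k|}
=\sigma^2\,\Prob(N\ne k). \tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem \ref{theorem-1}}

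Group the patients into blocks of $r$ treated patients and one control, and set
\begin{align*}
\xi_j=\sqrt{1+r}\,\Biggl(\frac1r\sum_{i=r(j-1)+1}^{rj}\varphi_1(X_i)-\varphi_2(Y_j)\Biggr),\qquad j\ge1 .
\end{align*}
These variables are i.i.d.\ with mean zero and variance $(1+r)(\tau_1^2/r+\tau_2^2)=\sigma^2$. The pilot consists of the first $n_1$ blocks, so $N$ is independent of $(\xi_j)_{j>n_1}$ by N4. Hence Lemma~\ref{lemma-2} applies with $k=\lceil\nu\rceil\ge n_1$. Under $H_0$, the expansions \eqref{eq-linear} and the relation $M=rN$ give the exact identity
\begin{equation}\label{eq-main}
\begin{aligned}
\sqrt{M+N}\,(\widehat\theta_{1,M}-\widehat\theta_{2,N})
&=\frac{S_N}{\sqrt N}+R\\
&=\sqrt{\frac kN}\;\frac{S_k}{\sqrt k}+\sqrt{\Bigl|1-\frac kN\Bigr|}\;U+R,
\end{aligned}
\end{equation}
where $R=\sqrt{1+1/r}\,R_{1,M}-\sqrt{1+r}\,R_{2,N}$.

By Lemma~\ref{lemma-1}, $k/N\xrightarrow{p}1$. The first term in the last line of \eqref{eq-main} therefore converges in distribution to $\mathcal N(0,\sigma^2)$, by the central limit theorem and Slutsky's theorem. The second term is $o_p(1)$, because $\E(U^2)\le\sigma^2$ makes $U$ bounded in probability. Finally, with probability tending to one, $M/(r\nu)=N/\nu$ lies within $\delta$ of one. On that event $|R_{1,M}|$ and $|R_{2,N}|$ are at most the suprema in N5, so $R=o_p(1)$. This proves the first assertion.

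The squared denominator in \eqref{eq-T} equals $(1+1/r)\widehat\tau_{1,0}^2+(1+r)\widehat\tau_{2,0}^2$. If the variance estimators are consistent, it converges in probability to $\sigma^2>0$, and Slutsky's theorem gives $T_{M,N}\xrightarrow{d}\mathcal N(0,1)$. \qedbox

\end{document}
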